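\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}

\begin{document}

\title{Sequential Change Detection with Unknown Propagation Pattern: The Optimal Delay up to a Constant Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change that reaches $L$ sensors in an unknown order can be detected by running one test for each of the $L!$ orders. This procedure is known to be first-order optimal when $L$ is fixed and the change is strong enough. This paper determines the optimal delay up to an additive constant that depends only on the pre- and post-change densities. The optimal delay is expressed as the mean first passage time of an explicit process, and it is attained by a test whose cost is nearly linear in $L$. The result is non-asymptotic. It covers joint-geometric propagation at every speed, as well as arbitrary fixed or independent propagation delays. If $\alpha$ is the false alarm probability, $\rho$ is the change rate and $b=\log(1/(\alpha\rho))$, it holds when $\alpha\leq 1/b$ and $b$ is at least of order $\log L\,\log\log L$. Down to $b=\log L$, the error is $O(\log\log L)$. The lower bound rests on a pointwise inequality for the likelihood ratio averaged over all orders, which can be applied at any stopping time. The same formula holds under the minimax criteria. For a simultaneous change at an unknown subset of sensors, this gives a single test that is within a bounded number of samples of optimal for every subset size, and it reveals a $\log\log L$ term in the optimal delay for sparse Gaussian changes.
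\end{abstract}

\section{Introduction}\label{sec:intro}

A fault, a contaminant or an attack seldom reaches all the sensors of a network at once. It appears at one sensor and then spreads. The speed of the spread may be known from the underlying physics, but its path usually is not. The fusion center must then combine weak evidence from many sensors without knowing which of them carry it.

The objective in sequential change detection is to minimize the detection delay under a false alarm constraint, in either a Bayesian \cite{Shiryaev} or a minimax \cite{Lorden71,Pollak} formulation. In a large network the delay can be as short as a multiple of $\log L$, so terms that are negligible for a fixed number $L$ of sensors may account for all of it. We therefore ask for the optimal delay up to an error that does not grow with the network, and for a computationally feasible test that attains it.

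\subsection{Literature Survey on Multi-Sensor Change Detection}

Joint-geometric propagation along a known order is studied in \cite{Raghavan}, where a first-order optimal test is obtained. An unknown first sensor is allowed in \cite{LiLaiCui}. Spatial and network models are treated in \cite{HalmeNitzan,Zou}, and the worst case over all change times in \cite{Hadjiliadis}.

Our starting point is the work of Kurt and Wang \cite{KurtWang}, where the entire order is unknown. Their multichart test runs $L!$ tests in parallel. It is shown to be first-order optimal for fixed $L$ if the Kullback-Leibler (K-L) divergence exceeds $\log(1-\rho+(L-1)(1-\lambda))$, where $\lambda$ is the propagation parameter. For any fixed $\lambda<1$, this condition fails in large networks. A cheaper test that estimates the order is also proposed there and is evaluated by simulation.

More is known when an unknown subset of sensors changes simultaneously. For fixed $L$, first-order optimal tests are given in \cite{Mei}, and tests that are optimal up to an additive constant in \cite{FellourisSokolov}. That constant depends on $L$. For large $L$, Xie and Siegmund \cite{XieSiegmund} proposed a product of per-sensor mixture likelihood ratios. Chan \cite{Chan} analyzed such tests for Gaussian data as $L\to\infty$. Extending the sparse detection boundary of \cite{DonohoJin}, he found the first-order optimal delay where it is logarithmic in $L$, and its exponent where it is polynomial. Further high-dimensional procedures appear in \cite{ChenWangSamworth,GongKipnisXie}, and \cite{Survey} is a recent survey. To our knowledge, optimality up to a constant independent of $L$ has not been established in these settings, even for simultaneous changes.

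\subsection{Contributions}

We give a formula for the optimal delay and a test that attains it, both up to an additive constant (Theorems 1 and 2). In the model of \cite{KurtWang}, the constant does not depend on $L$, $\lambda$, $\rho$ or $\alpha$ over the range described in the abstract. No lower bound on the K-L divergence is needed, and the $L!$ charts are replaced by $O(Lb\log(Lb))$ operations per time step (Corollary 1). For simultaneous changes, the test need not know how many sensors are affected, and the expansions of \cite{Chan} are completed up to $O(1)$ (Corollary 2).

The test combines known ingredients: the product form of \cite{XieSiegmund}, the local recursion of \cite{Shiryaev}, and window limiting \cite{Lai}. The main new tool is a pointwise inequality for the average over orders (Lemma 4). Mixtures over permutations are compared with product measures in \cite{HanNilesWeed} through the $\chi^2$ divergence at a fixed sample size. Our inequality holds for every data array, which is what allows its use at a stopping time.

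\subsection{Organization}

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:test} presents the test and the main theorems. Sec.~\ref{sec:useful} collects auxiliary results, which are used in Sec.~\ref{sec:proof} to prove the theorems. Sec.~\ref{sec:cases} treats the two special cases, and Sec.~\ref{sec:conc} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

Sensor $\ell\in\{1,\dots,L\}$, $L\geq2$, observes $z_{k,\ell}$ at times $k=1,2,\dots$ and has change time $\Gamma_\ell$. Given the change times, the measurements are independent, with density $f_0$ for $k<\Gamma_\ell$ and $f_1$ for $k\geq\Gamma_\ell$. The two densities are known, distinct and mutually absolutely continuous. Let $Y_{k,\ell}=\log(f_1/f_0)(z_{k,\ell})$. We assume that
\[
\E_0|Y|<\infty,\qquad \E_1e^{a_0Y}<\infty\ \text{ for some }a_0>0,
\]
where the subscript indicates the density. Put $D=\E_1Y$ and $\kappa=\int\sqrt{f_0f_1}<1$. Since $\E_1e^{-Y/2}=\E_0e^{Y/2}=\kappa$, a sum $S_n$ of $n$ log-likelihood ratios (LLRs) satisfies
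\begin{equation}\label{eq:chernoff}
\Prb_1(S_n\leq u)\leq e^{u/2}\kappa^n,\qquad \Prb_0(S_n\geq0)\leq\kappa^n.
\end{equation}
\emph{The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $f_0$ and $f_1$.} Those without subscripts may change from line to line.

\subsection{Change Propagation Model}

The onset time $G$ satisfies $\Prb(G=g)=\rho(1-\rho)^{g-1}$ for $g\geq1$, where $0<\rho<1$. The pattern $\Pi=[\pi_1,\dots,\pi_L]$ is a uniformly random permutation. The \emph{profile} $\delta=(\delta_1,\dots,\delta_L)$ has entries in $\{1,2,\dots,\infty\}$, with $\delta_1=1$. These three objects are independent, and
\[
\Gamma_{\pi_i}=G+\delta_i-1,\qquad i=1,\dots,L.
\]
The profile need not be sorted. We write $d_\ell=\Gamma_\ell-G+1$, so that $A_t=\{\ell:d_\ell\leq t\}$ is the set of sensors affected within the first $t$ steps.

Let $\xi$ be a latent variable given which $\delta_1,\dots,\delta_L$ are independent, with $(\xi,\delta)$ independent of $(G,\Pi)$. Define
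\[
v_j=\frac1L\sum_{i=1}^L\Prb(\delta_i=j\mid\xi),\qquad V_t=\sum_{j\leq t}v_j.
\]
The test does not know $\xi$. It uses deterministic \emph{weights} $w_j\geq0$ with $w_1\geq1/L$ and $W_t=\sum_{j\leq t}w_j\leq1$ for all $t$. With $0/0=0$, we measure their mismatch by
\begin{equation}\label{eq:theta}
\Theta_1=\max\Big\{1,\sup_t\frac1{V_t}\sum_{j\leq t}\frac{v_j^2}{w_j}\Big\},\quad
\Theta_2=\max\Big\{1,\sup_t\frac{W_t}{V_t}\Big\},\quad
\Theta=\E[\Theta_1+\log\Theta_2].
\end{equation}

\textit{Remark 1:} If the profile is deterministic, or has independent entries with arbitrary laws, we take $\xi$ constant and $w=v$. Then $\Theta=1$. For joint-geometric propagation, Sec.~\ref{sec:cases} gives weights for which $\Theta$ is bounded by an absolute constant.

\subsection{Problem Formulation}

For a possibly randomized stopping time $\tau$ of the measurements, let $\PFA(\tau)=\Prb(\tau<G)$ and $\ADD(\tau)=\E(\tau-G)^+$. If $\Prb_\infty$ denotes the law with no change, then
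\begin{equation}\label{eq:pfa}
\PFA(\tau)=\E_\infty(1-\rho)^\tau.
\end{equation}
The quantity of interest is $\ADD^*=\inf\{\ADD(\tau):\PFA(\tau)\leq\alpha\}$. We put
\[
b=\log\frac1{\alpha\rho},\qquad \eta=|\log(1-\rho)|,\qquad \Delta=\frac{\log L\,\log(1+\log L)}{b},
\]
and assume throughout that $b\geq\max\{1,\log L\}$.

In the minimax formulation, the profile is deterministic, and the onset $g$ and the pattern $\Pi$ are unknown parameters. The constraint is $\E_\infty\tau\geq e^b$, and we set $\eta=0$. The delays of Pollak and Lorden are
\[
J_{\rm P}(\tau)=\sup_{g,\Pi}\E_{g,\Pi}[\tau-g+1\mid\tau\geq g],\qquad
J_{\rm L}(\tau)=\sup_{g,\Pi}\operatorname*{ess\,sup}\E_{g,\Pi}[(\tau-g+1)^+\mid\mathcal F_{g-1}],
\]
where $\mathcal F_k$ is generated by the measurements up to time $k$. Their infima under the constraint satisfy $J^*_{\rm P}\leq J^*_{\rm L}$.

\section{The Proposed Test and the Optimal Delay}\label{sec:test}

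\subsection{The Test}

For a candidate onset $g$, let $Z^g_\ell(j,t)=\exp\sum_{s=j}^tY_{g+s-1,\ell}$. The local statistic of sensor $\ell$ is
\begin{equation}\label{eq:r}
r^g_\ell(t)=\sum_{j\leq t}w_jZ^g_\ell(j,t)=\big(r^g_\ell(t-1)+w_t\big)e^{Y_{g+t-1,\ell}},\qquad r^g_\ell(0)=0.
\end{equation}
For a scale $\varepsilon>0$, the fusion center forms
\[
\Lambda^g_t(\varepsilon)=\sum_{\ell=1}^L\log\big(1+\varepsilon r^g_\ell(t)\big)-\varepsilon LW_t.
\]
Let $I=\lceil\log(Lb)\rceil$ and $H=\lceil C_0b\rceil$, where $C_0$ is chosen in Sec.~\ref{sec:upper}. The proposed test is
\begin{equation}\label{eq:test}
\nu=\min\Big\{k:\max_{1\leq t\leq\min(k,H)}\ \max_{1\leq i\leq I}\big[\Lambda^{k-t+1}_t(e^{-i})+\eta t-i\big]\geq b\Big\}.
\end{equation}
By \eqref{eq:r}, it requires $O(LHI)=O(Lb\log(Lb))$ operations per time step.

\textbf{Proposition 1:} We have $\PFA(\nu)\leq\alpha$. In the minimax formulation, $\E_\infty\nu\geq e^b$.

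\begin{proof}
Under $\Prb_\infty$, the conditional mean of $1+\varepsilon r^g_\ell(t)$ given the past is at most $(1+\varepsilon r^g_\ell(t-1))e^{\varepsilon w_t}$. Hence $M^g_k=\sum_{i=1}^Ie^{-i}\exp\Lambda^g_{(k-g+1)^+}(e^{-i})$ is a nonnegative supermartingale in $k$, and it is less than one for $k<g$. At time $\nu$, some $g\leq\nu$ has $M^g_\nu\geq e^b(1-\rho)^{\nu-g+1}$. Thus
\[
\sum_g\rho(1-\rho)^{g-1}M^g_\nu\geq(1-\rho)^\nu/\alpha,
\]
and the first claim follows from optional stopping and \eqref{eq:pfa}. For the second, apply optional stopping to the supermartingale $\sum_{g\leq k}M^g_k-k$.
\end{proof}

\subsection{The Optimal Delay}

From now on we omit the superscript $g$ when $g=G$. Define
\begin{equation}\label{eq:sigma}
\Phi_t(\theta)=\sum_{\ell\in A_t}\log\big(1+\theta r_\ell(t)\big),\qquad
\sigma=\min\{t\geq1:\Phi_t(1)+\eta t\geq b\}.
\end{equation}
The sum runs over the affected sensors only. Thus $\sigma$ is not a test, but its mean is a formula for the optimal delay.

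\textbf{Theorem 1:} Let $\alpha\leq1/b$. For every law of the profile and all weights,
\[
\E\sigma-C(\Theta+\Delta)\ \leq\ \ADD^*\ \leq\ \ADD(\nu)\ \leq\ \E\sigma+C(\Theta+\Delta).
\]

\textbf{Theorem 2:} In the minimax formulation, for every profile and all weights,
\[
\E\sigma-C(\Theta+\Delta)\ \leq\ J^*_{\rm P}\ \leq\ J^*_{\rm L}\ \leq\ J_{\rm L}(\nu)\ \leq\ \E\sigma+C(\Theta+\Delta).
\]

\textit{Remark 2:} We have $\Delta\leq1$ as soon as $b\geq\log L\,\log(1+\log L)$. This includes the classical regime of fixed $L$ and the regime $b=L^\zeta$ of \cite{Chan}. In all cases, $\Delta\leq\log(1+\log L)$.

\textit{Remark 3:} Suppose that all sensors apply the same fixed quantizer, as in the decentralized tests of \cite{KurtWang}. The theorems then apply to the message distributions, and compare $\nu$ with all fusion rules for that quantizer.

The proofs are organized around the process
\[
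T_t=\sum_{\ell\in A_t}\psi(r_\ell(t)),\qquad \psi(x)=\frac{x}{1+x},
\]
which is the effective number of sensors at which the change has become visible. It may be far smaller than $|A_t|$. One more sample raises $\Phi_t$ by an amount of order at least $T_t$. We show that replacing the exact likelihood ratio by $\Phi_t$ costs an amount of order at most $T_t$. The loss in delay is therefore bounded, even though the loss in log-likelihood is not.

\section{Some Useful Results}\label{sec:useful}

In this section and the next, we assume $\Theta<\infty$ and condition on $\xi$ unless stated otherwise. Given $\xi$ and $\Pi$, the sensors with their delays $d_\ell$ are independent in the time index $t$.

We call a nonnegative random variable $\Xi$ \emph{light} if $\E e^{c\Xi}\leq C$. Sums of two light variables and constant multiples of light variables are light. The symbol $\Xi$ denotes a light variable that may change from one occurrence to the next, but \emph{never depends on $t$}. The function $\psi$ is concave, subadditive and $1$-Lipschitz, and it satisfies
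\begin{equation}\label{eq:psi}
\psi(ux)\geq\min(1,u)\psi(x),\qquad e^{\psi(x)}\leq\min(1+x,e).
\end{equation}

\subsection{Single-Sensor Estimates}

Let $\E^{(j)}$ refer to one sensor with delay $j$. For $a_j\geq0$ and a function $\varphi\geq0$ of its first $t$ measurements from the onset, a change of measure gives
\begin{equation}\label{eq:com}
\sum_{j\leq t}a_j\E^{(j)}\varphi=\E^{(\infty)}\Big[\varphi\sum_{j\leq t}a_jZ(j,t)\Big].
\end{equation}
The LLR is stochastically larger under $f_1$ than under $f_0$, and $r(t)$ is increasing in each LLR. Hence $\E^{(j)}\psi(\varepsilon r(t))$ is nonincreasing in $j$. Summation by parts shows that if $\sum_{j\leq s}a_j\leq KV_s$ for all $s$, then
\begin{equation}\label{eq:abel}
\sum_{j\leq t}a_j\E^{(j)}\psi(\varepsilon r(t))\leq K\sum_{j\leq t}v_j\E^{(j)}\psi(\varepsilon r(t)).
\end{equation}

Let $m_t=\E T_t=L\sum_{j\leq t}v_j\E^{(j)}\psi(r(t))$, and put
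\[
t_0=\Big\lceil\frac{\log L}{|\log\kappa|}\Big\rceil,\qquad t_1=\lceil C_1\log L\rceil,\qquad h=\log(2t_1),\qquad \bar n=LV_{t_0}\geq1.
\]
We choose $C_1\geq3$ so large that $t_1\geq t_0$ and
\begin{equation}\label{eq:early}
m_t\geq\bar n/8\qquad\text{for }t>t_1.
\end{equation}
To see that this is possible, consider a sensor with delay $j\leq t_0$, and note that $r(t)\geq Z(1,t)/L$. The pre-change LLRs in $Z(1,t)$ sum to at least $-2t_0\E_0|Y|$ with probability at least $1/2$. By \eqref{eq:chernoff}, the post-change LLRs sum to at least $\log L+2t_0\E_0|Y|$ with probability at least $1/2$, if $C_1$ is large. Thus $\E^{(j)}\psi(r(t))\geq1/8$.

For $t\leq t_1$ we have $r_\ell(t)\leq\exp\sum_{s\leq t_1}Y^+_{G+s-1,\ell}$. The variable $U$ below therefore satisfies $\E e^{a_0U}\leq LC^{t_1}$, which gives
\begin{equation}\label{eq:U}
U\triangleq\max_\ell\max_{t\leq t_1}\log(1+r_\ell(t))\leq C\log L+\Xi.
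\end{equation}

\subsection{Bounds That Hold at All Times}

Let $y_\ell(t)\geq0$ be adapted to the history of sensor $\ell$, which includes $d_\ell$, and let it vanish for $t<d_\ell$. We call $y_\ell$ \emph{persistent} if, for every $t$, we have $\inf_{s>t}y_\ell(s)\geq y_\ell(t)/2$ on the event that all partial sums of that sensor's LLRs after step $t$ are nonnegative. For $t\geq d_\ell$ this event is independent of the past, and it has a probability $p_*>0$ because $D>0$. By \eqref{eq:r}, the process $\psi(\varepsilon r_\ell(t))\ind(t\geq d_\ell)$ is persistent.

\textbf{Lemma 1:} Let $y_1,\dots,y_L$ be persistent, with $\mu_t=\sum_\ell\E y_\ell(t)<\infty$, and assume that they are independent given $\Pi$ and that $\sum_\ell\E[y_\ell(t)\mid\Pi]=\mu_t$. Then, for all $t$:

(a) $\sum_\ell\log(1+y_\ell(t))\leq C\mu_t+\Xi$.

(b) If all $y_\ell\leq1$, then $c\mu_t-\Xi\leq\sum_\ell y_\ell(t)\leq C\mu_t+\Xi$.

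\noindent The constants do not depend on the processes.

\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

In our applications all sensors use the same function of their histories, so the two assumptions involving $\Pi$ hold automatically.

\subsection{Stability of the Passage Time}

For $x\geq1$ and $y=2\min\{h,\bar n\}$, define
\begin{align*}
\sigma^-_x&=\min\{t\geq1:\Phi_t(1)+\eta t\geq b-x(1+m_t)-h\,\ind(t\leq t_1)\},\\
\sigma^+_x&=\min\{t\geq1:\Phi_t(e^{-x})+\eta t\geq b+x+y\}.
\end{align*}
Then $\sigma^-_x\leq\sigma\leq\sigma^+_x$, and $\sigma^+_x-\sigma^-_x$ is nondecreasing in $x$. If $S_t$ is the sum of the first $t$ post-change LLRs of sensor $\pi_1$, then $\Phi_t(\theta)\geq S_t+\log(\theta/L)$. By \eqref{eq:chernoff}, for each fixed $x$,
\begin{equation}\label{eq:crude}
\sigma\leq b\,\Xi,\qquad \sigma^+_x\leq(b+x)\Xi.
\end{equation}

\textbf{Lemma 2:} Suppose that $h\leq b/4$. Let $x=x_0+\Xi$, where $x_0\geq1$ is nonrandom and $\Xi$ is any light variable, possibly dependent on the measurements. Then $\E[\sigma^+_x-\sigma^-_x]\leq C(x_0+\Delta)$.

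\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

\section{Optimality of the Proposed Test}\label{sec:proof}

\subsection{Upper Bound on the Delay}\label{sec:upper}

The next lemma shows that including the unaffected sensors in the statistic costs no more than a rescaling of the weights.

\textbf{Lemma 3:} There is $c_0\leq1/20$ such that, for each $\varepsilon\leq c_0/\Theta_2$, we have $\Lambda_t(\varepsilon)\geq\Phi_t(\varepsilon^2)-\Xi$ for all $t$.

\begin{proof}
Using the stochastic order, couple each LLR $Y$ with a variable $Y^0\leq Y$ that has the pre-change law. Do this independently over sensors and times, with $Y^0=Y$ before the change, and include these variables in the sensor histories. Let $r^0_\ell$ be computed from $Y^0$, and put $q_\ell=r_\ell-r^0_\ell\geq0$.

For $0\leq x^0\leq x$ and $\varepsilon\leq1/20$, we claim that
\begin{equation}\label{eq:split}
\log(1+x)\geq\log(1+\varepsilon x)+\psi(x^0)+\psi(x-x^0)/e-21\varepsilon\psi(x).
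\end{equation}
For $x\geq20$ this holds because $(1+x)/(1+\varepsilon x)\geq21/2>e^2$. For $x<20$ we have $\log(1+\varepsilon x)\leq21\varepsilon\psi(x)$, while \eqref{eq:psi} gives
\[
\log(1+x)-\psi(x^0)\geq\log\big(1+(x-x^0)/e\big)\geq\psi(x-x^0)/e.
\]
Apply \eqref{eq:split} to the affected sensors, and $\log(1+x)\geq\psi(x)$ to the others. This gives
\begin{equation}\label{eq:decomp}
\Lambda_t(\varepsilon)\geq\Phi_t(\varepsilon^2)+\frac1e\sum_\ell\psi(\varepsilon q_\ell(t))-21\varepsilon\sum_{\ell\in A_t}\psi(\varepsilon r_\ell(t))-F_t,
\end{equation}
where $F_t=\sum_\ell[\varepsilon W_t-\psi(\varepsilon r^0_\ell(t))]$. Let $\mu_t$ be the mean of the second sum in \eqref{eq:decomp}. By Lemma 1, that sum is at most $C\mu_t+\Xi$.

Next consider the first sum. If $Y,Y^0$ are the variables at step $t\geq d_\ell$, then
\[
q_\ell(t)\geq q_\ell(t-1)e^Y,\qquad \varepsilon q_\ell(t)\geq x(e^Y-e^{Y^0}),\qquad x\triangleq\varepsilon(r_\ell(t-1)+w_t).
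\]
The first inequality shows that $\psi(\varepsilon q_\ell)$ is persistent. By the second, the conditional mean of $\psi(\varepsilon q_\ell(t))$ given the past is at least $c\psi(x)$, because of \eqref{eq:psi} and $\Prb(Y>Y^0)>0$. By subadditivity and Jensen's inequality, it is also at least $\E_1\psi(xe^Y)-\psi(x)$. Combining the two bounds, it is at least $c\,\E_1\psi(xe^Y)$. Thus the first sum has mean at least $c\mu_t$, and by Lemma 1 it is at least $c\mu_t-\Xi$.

Finally, $F_t$ is a submartingale, since $\psi$ is concave and $1$-Lipschitz. Put $X=\varepsilon r^0_1(t)$, so that $\E X=\varepsilon W_t$. We have $X-\psi(X)=X\psi(X)\geq\psi(X)^2$ and $e^{-u}\leq1-u+u^2/2$ for $u\geq0$. Hence $\E e^{F_t}\leq e^{3\chi_t/2}$, where
\[
\chi_t=L\,\E[X\psi(X)]=\varepsilon L\sum_{j\leq t}w_j\E^{(j)}\psi(\varepsilon r(t))\leq\varepsilon\Theta_2\mu_t
\]
by \eqref{eq:com} and \eqref{eq:abel}. For integers $n\geq1$, Doob's inequality gives
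\[
\Prb\Big(\sup_{t:\chi_t\leq n}F_t>3n+u\Big)\leq e^{-3n/2-u}.
\]
Summing over $n$ yields $F_t\leq3\chi_t+\Xi$ for all $t$. The right side of \eqref{eq:decomp} is therefore at least $\Phi_t(\varepsilon^2)+(c-C\varepsilon\Theta_2)\mu_t-\Xi$, and we choose $c_0$ small.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems 1 and 2]
For later use, we allow the threshold in \eqref{eq:test} to be raised by any amount up to $y$.

Split time from $G$ onward into blocks of length $H$. At the end of a block, the statistic with $t=H$ and $i=I$ is at least $S-2I-\log L-1$, where $S$ is the LLR sum of sensor $\pi_1$ over the block. It exceeds the threshold if $S\geq Cb$. Let $n_*$ be the index of the first block for which this happens. By \eqref{eq:chernoff}, if $C_0$ is large, each block fails with probability at most $\kappa^{H/2}$. Hence
\[
\nu-G+1\leq Hn_*,\qquad H\,\E(n_*-1)\leq C.
\]
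Together with \eqref{eq:crude}, this proves both theorems when $b$ is bounded by a constant. From now on we assume that $b\geq1/c_0$ and $h\leq b/4$.

Take $i=\lceil\log(\Theta_2/c_0)\rceil$. Since $V_t\geq1/L$, we have $\Theta_2\leq L$, so $i\leq I$. By Lemma 3, the statistic with onset $G$ and index $i$ exceeds the threshold at step $\sigma^+_x$, where $x=2i+\Xi$. If $\sigma_x^+\leq H$, the test has stopped by then. In all cases,
\begin{equation}\label{eq:upper}
(\nu-G+1)^+\leq\sigma^+_x+H(n_*-1).
\end{equation}
By Lemma 2, the right side has mean at most $\E\sigma+C(1+\log\Theta_2+\Delta)$. Averaging over $\xi$ gives the bound on $\ADD(\nu)$. The right side of \eqref{eq:upper} does not involve the measurements before the onset, and its law does not depend on $\Pi$. The same bound therefore holds for $J_{\rm L}(\nu)$.
\end{proof}

\subsection{Lower Bound on the Delay}

Let $r'_\ell(t)=\sum_{j\leq t}v_jZ_\ell(j,t)$ be the local statistic with weights $v$. For a delay vector $\mathbf d=(d_1,\dots,d_L)$, the likelihood ratio against $\Prb_\infty$ is $\mathcal L_t(\mathbf d)=\prod_{\ell\in A_t}Z_\ell(d_\ell,t)$. Define
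\begin{equation}\label{eq:B}
B_t(\mathbf d)=\sum_{\ell\in A_t}\log(1+r'_\ell(t))+\frac{|A_t|^2}{L}+\sum_{\ell=1}^L\big[\psi(r'_\ell(t))-V_t\big].
\end{equation}

\textbf{Lemma 4:} For every onset, every $t$ and \emph{every fixed array of measurements},
\[
\sum_{\mathbf d}\Prb(\mathbf d\mid\xi)\,\mathcal L_t(\mathbf d)\,e^{-B_t(\mathbf d)}\leq1.
\]

\begin{proof}
Fix the profile, and let $\mathcal S=\{i:\delta_i\leq t\}$ and $n=|\mathcal S|$. The restriction of $\Pi$ to $\mathcal S$ is a uniformly random injection. Each injection has probability $(L-n)!/L!\leq L^{-n}e^{n^2/L}$, because
\[
-\sum_{i=0}^{n-1}\log(1-i/L)\leq-L\int_0^{n/L}\log(1-u)\,du\leq n^2/L.
\]
Put $a(j)=L^{-1}\sum_\ell Z_\ell(j,t)/(1+r'_\ell(t))$ for $j\leq t$, and $a(j)=1$ for $j>t$. Summing over all maps instead of injections gives
\[
\frac1{L!}\sum_\Pi e^{-n^2/L}\prod_{i\in\mathcal S}\frac{Z_{\pi_i}(\delta_i,t)}{1+r'_{\pi_i}(t)}\leq\prod_{i=1}^La(\delta_i).
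\]
Now average over the independent $\delta_i$, and use $u\leq e^{u-1}$. The mean of the right side is at most
\[
\exp\Big(L\sum_{j\leq t}v_j(a(j)-1)\Big)=\exp\sum_\ell\big[\psi(r'_\ell(t))-V_t\big].
\]
This is cancelled by the last sum in \eqref{eq:B}, which does not depend on $\mathbf d$.
\end{proof}

\textbf{Lemma 5:} At the true onset and delays, $B_t(\mathbf d)\leq\Phi_t(1)+C\Theta_1m_t+\Xi$ for all $t$.

\begin{proof}
Put $s_\ell=\min(t,d_\ell-1)$. As in Proposition 1, $\prod_\ell(1+r'_\ell(s_\ell))e^{-V_{s_\ell}}$ is a nonnegative supermartingale in $t$ that starts at one. By the maximal inequality and \eqref{eq:psi}, $\sum_\ell[\psi(r'_\ell(s_\ell))-V_{s_\ell}]\leq\Xi$. The last sum in \eqref{eq:B} is thus at most $\sum_{\ell\in A_t}\psi(r'_\ell(t))+\Xi$. Since $(1+x)e^{\psi(x)}\leq1+4x$, we obtain
\begin{equation}\label{eq:B2}
B_t(\mathbf d)\leq\Phi_t(1)+\sum_\ell\log(1+4y_\ell(t))+\frac{|A_t|^2}L+\Xi,\qquad
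y_\ell(t)=\frac{r'_\ell(t)}{1+r_\ell(t)}\,\ind(t\geq d_\ell).
\end{equation}

The process $y_\ell$ is persistent. Indeed, suppose that all partial sums after step $t$ are nonnegative, and let $S$ be the sum up to step $s>t$. Then $r'_\ell(s)\geq e^Sr'_\ell(t)$, while $1+r_\ell(s)\leq e^S(2+r_\ell(t))$ because $W_s\leq1$.

By \eqref{eq:com}, $\mu_t\triangleq\sum_\ell\E y_\ell(t)=L\,\E^{(\infty)}[r'(t)^2/(1+r(t))]$. The Cauchy-Schwarz inequality gives both $\mu_t\geq LV_t^2/(1+W_t)$ and
\[
r'(t)^2\leq r(t)\sum_{j\leq t}\frac{v_j^2}{w_j}Z(j,t).
\]
By \eqref{eq:com} and \eqref{eq:abel}, it follows that
\[
\frac{LV_t^2}2\leq\mu_t\leq L\sum_{j\leq t}\frac{v_j^2}{w_j}\,\E^{(j)}\psi(r(t))\leq\Theta_1m_t.
\]
Lemma 1(a) now bounds the sum in \eqref{eq:B2} by $C\Theta_1m_t+\Xi$. Lemma 1(b), applied to $\ind(t\geq d_\ell)$, gives $|A_t|\leq CLV_t+\min(L,\Xi)$. Hence $|A_t|^2/L\leq CLV_t^2+\Xi\leq C\Theta_1m_t+\Xi$.
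\end{proof}

It remains to account for the unknown onset. A union bound over all plausible onsets would cost $\log b$. We avoid this by weighting the onsets according to the measurements.

\textbf{Lemma 6:} There are $\mathcal F_k$-measurable weights $u_k(g)>0$ with $\sum_gu_k(g)\leq1$ such that, for all $t$,
\[
-\log u_{G+t-1}(G)\leq h\,\ind(t\leq t_1)+Cm_t+\Xi.
\]

\begin{proof}
Let $\hat g_k$ be the smallest $j\in\{1,\dots,k+1\}$ such that, at some sensor $\ell$, we have $\sum_{s=j}^{k'}Y_{s,\ell}\geq0$ for all $k'\in[j,k]$. Set
\[
u_k(g)=\frac{\ind(k-t_1<g\leq k)}{2t_1}+\frac{2^{-|g-\hat g_k|}}6.
\]
The claim is clear for $t\leq t_1$. Let $t>t_1$ and $k=G+t-1$.

The post-change LLR walk of sensor $\pi_1$ first attains its overall minimum after $n$ steps with probability at most $\kappa^n$. In that case $\hat g_k\leq G+n$ for every $k$. Hence $\hat g_k-G\leq\Xi$.

For $n\geq1$, let $\mathcal E_n$ be the event that $G>n$ and that, at some sensor $\ell$, the LLRs from time $G-n$ to time $G-1+\min(d_\ell-1,t_0)$ have a nonnegative sum. All these LLRs are pre-change, so \eqref{eq:chernoff} gives
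\begin{equation}\label{eq:back}
\Prb(\mathcal E_n)\leq\kappa^n(\bar n+L\kappa^{t_0})\leq2\bar n\kappa^n.
\end{equation}
The event $\mathcal E_n$ does not depend on $t$, and it occurs if $\hat g_k=G-n$. Therefore $G-\hat g_k\leq C\log\bar n+\Xi$, and \eqref{eq:early} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem 1]
Let $\PFA(\tau)\leq\alpha$ and $\ADD(\tau)<\infty$. On $\{\tau\geq G\}$, put $t=\tau-G+1$ and
\[
X=b-\eta t-B_t(\mathbf d)+\log u_\tau(G).
\]
On each event $\{G=g,\tau=k\}$, change measure to $\Prb_\infty$, and then sum over $\mathbf d$ using Lemma 4. By \eqref{eq:pfa},
\begin{align}
\E[e^X;\tau\geq G]&\leq\sum_k\sum_{g\leq k}\rho(1-\rho)^{g-1}e^b(1-\rho)^{k-g+1}\,\E_\infty[u_k(g);\tau=k]\nonumber\\
&\leq\alpha^{-1}\E_\infty(1-\rho)^\tau\leq1.\label{eq:X}
\end{align}
Thus $X^+\ind(\tau\geq G)$ is light. By Lemmas 5 and 6, on $\{\tau\geq G\}$ we have
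\[
b\leq\Phi_t(1)+\eta t+h\,\ind(t\leq t_1)+C\Theta_1m_t+\Xi.
\]
Hence $\tau-G+1\geq\sigma^-_x$, with $x=C\Theta_1+\Xi$.

The event $\{\tau\geq G\}$ is determined before the onset, so it is independent of $\sigma$. By Lemma 2,
\[
\E(\tau-G+1)^+\geq(1-\alpha)\E\sigma-C(\Theta_1+\Delta).
\]
Finally, $\alpha\E\sigma\leq C$ by \eqref{eq:crude}. We conclude by averaging over $\xi$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem 2]
We use the standard average over onsets \cite{PollakTartakovsky}. Suppose first that $e^b\leq\E_\infty\tau<\infty$ and $J_{\rm P}(\tau)<\infty$. Let $\Prb^g$ be the law with onset $g$ and a uniform pattern. Define a probability measure by
\[
\mathbb Q(G=g,\,\cdot\,)=\Prb^g(\,\cdot\,,\tau\geq g)/\E_\infty\tau.
\]
Then $\E_{\mathbb Q}(\tau-G+1)\leq J_{\rm P}(\tau)$.

Under $\mathbb Q$, the pattern and the measurements from the onset onward have their usual law. Only \eqref{eq:back} and \eqref{eq:X} involve earlier measurements. For $g>n$, the event $\{\tau\geq g-n\}$ is independent of $\mathcal E_n$ under $\Prb^g$. Hence
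\[
\mathbb Q(\mathcal E_n)\leq2\bar n\kappa^n\sum_{g>n}\Prb_\infty(\tau\geq g-n)/\E_\infty\tau=2\bar n\kappa^n.
\]
The computation in \eqref{eq:X} now gives $\E_{\mathbb Q}e^X\leq e^b/\E_\infty\tau\leq1$. As before, $\E_{\mathbb Q}(\tau-G+1)\geq\E\sigma-C(\Theta_1+\Delta)$.

If $\E_\infty\tau=\infty$, apply this argument to $\min(\tau,n)$, with $n$ so large that its mean is at least $e^b$. Its delay under the corresponding $\mathbb Q$ is still at most $J_{\rm P}(\tau)$.
\end{proof}

\section{Two Special Cases}\label{sec:cases}

\subsection{Joint-Geometric Propagation}

In the model of \cite{Raghavan,KurtWang}, the gaps between successive change times are independent, and each equals $n\geq0$ with probability $\lambda(1-\lambda)^n$. For $0<\lambda\leq1$, put $\bar J=1+L(1-\lambda)/\lambda$ and
\begin{equation}\label{eq:wgeo}
w_j=\frac{\ind(j=1)}L+\Big(1-\frac1L\Big)\omega_j,\qquad \omega_j=\frac{\bar J}{(\bar J+j-1)(\bar J+j)}.
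\end{equation}

\textbf{Corollary 1:} Consider joint-geometric propagation with a uniformly random pattern, and use the weights \eqref{eq:wgeo}. For all $L$, $\lambda$, $\rho$ and $\alpha$ with $\alpha\leq1/b$ and $b\geq\max\{1,\log L\}$,
\[
|\ADD^*-\E\sigma|\leq C(1+\Delta),\qquad \ADD(\nu)\leq\ADD^*+C(1+\Delta).
\]

\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

\subsection{Simultaneous Change at an Unknown Subset}

Suppose that $N$ sensors change at the onset and the others never change. We use the minimax formulation, and write $J^*(N)$ for either optimal delay when $N$ is known. For $0\leq j\leq\log_2L$, let $\nu_j$ be the test \eqref{eq:test} with $w_1=2^j/L$, all other weights zero, and threshold $b+2\log(j+2)$. The test $\nu_*=\min_j\nu_j$ does not use $N$.

\textbf{Corollary 2:} (a) We have $\E_\infty\nu_*\geq e^b$, and $J_{\rm L}(\nu_*)\leq J^*(N)+C(1+\Delta)$ for every $N\in\{1,\dots,L\}$.

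(b) There is $C_2$ such that, if $b\geq C_2N\log L$, then
\[
\Big|J^*(N)-\frac1D\Big(\frac bN+\log\frac LN\Big)\Big|\leq C(1+\Delta).
\]

(c) Let $f_0$ and $f_1$ be Gaussian with equal variances. Fix $0<\zeta<1$ and $\beta$, and let $N=\lfloor L^{1-\beta}\rfloor$ and $b=L^\zeta$. As $L\to\infty$,
\[
D\,J^*(N)=
\begin{cases}
\big(\beta-\frac{1-\zeta}2\big)\log L+O(1), & \text{if }\ \frac12<\frac\beta{1-\zeta}<\frac34,\\[1ex]
s_0\log L+\dfrac{2s_0^2}{\beta^2-s_0^2}\log\log L+O(1), & \text{if }\ \frac34<\frac\beta{1-\zeta}<1,
\end{cases}
\]
where $s_0=(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2$.

\begin{proof}
See Appendix~\ref{app:subset}.
\end{proof}

\textit{Remark 4:} The leading terms in (c) are due to Chan \cite{Chan}. Part (b) covers his third domain, $\beta>1-\zeta$, where he determined the exponent of $L$ in the delay. It also makes explicit how the constant in \cite{FellourisSokolov} must grow with $L$.

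\section{Concluding Remarks}\label{sec:conc}

The optimal delay for a change with unknown propagation pattern equals the mean of the passage time \eqref{eq:sigma}, up to a bounded number of samples. Attaining it requires neither a search over the $L!$ patterns nor an estimate of the pattern. A sum of local statistics is enough, for slow and fast propagation alike.

The results have three limitations. The constants have not been optimized or evaluated numerically. In the range $\log L\leq b\ll\log L\,\log\log L$, the error bound grows, though at most like $\log\log L$, and we do not know whether this is necessary. Networks with $L>e^b$ are not covered.

\appendix

\subsection{Proof of Lemma 1}\label{app:uniform}

\begin{proof}
We condition on $\Pi$.

(a) Stop at the first $t$ with $y_\ell(t)>u$. Persistence gives
\[
\Prb(y_\ell(s)>u/2)\geq p_*\Prb\big(\max_{t\leq s}y_\ell(t)>u\big),
\]
and hence $\E\max_{t\leq s}y_\ell(t)\leq2\E y_\ell(s)/p_*$. For integers $n\geq1$, let $y^*_{\ell,n}=\sup\{y_\ell(t):\mu_t\leq n\}$, with $\sup\emptyset=0$. By monotone convergence, $\sum_\ell\E y^*_{\ell,n}\leq2n/p_*$. By independence,
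\[
\E\sum_{n\geq1}e^{-(1+2/p_*)n}\prod_\ell(1+y^*_{\ell,n})\leq1.
\]
The positive part of the logarithm of this random sum is light. Taking $n=\lfloor\mu_t\rfloor+1$ proves (a).

(b) The upper bound follows from (a), since $u\leq2\log(1+u)$ on $[0,1]$. For the lower bound, let $s_n$ be the first $t$ with $\mu_t\geq n$, for those $n\geq1$ for which it exists. Put $y^\circ_{\ell,n}=\inf_{t\geq s_n}y_\ell(t)$. Persistence gives $\sum_\ell\E y^\circ_{\ell,n}\geq p_*n/2$. Since $e^{-u}\leq1-u/2$ on $[0,1]$,
\[
\E\sum_n\exp\Big(\frac{p_*n}8-\sum_\ell y^\circ_{\ell,n}\Big)\leq\sum_ne^{-p_*n/8}\leq C.
\]
Take $n=\lfloor\mu_t\rfloor$ if $\mu_t\geq1$. If $\mu_t<1$, the claim is trivial.
\end{proof}

\subsection{Proof of Lemma 2}\label{app:stability}

\begin{proof}
It suffices to prove that, for nonrandom $x\geq1$,
\begin{equation}\label{eq:L2}
\|\sigma^+_x-\sigma^-_x\|_2\leq C(x+\Delta).
\end{equation}
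Indeed, by monotonicity and the Cauchy-Schwarz inequality, the mean in the lemma is then at most $\sum_{n\geq1}C(x_0+n+\Delta)\Prb(\Xi\geq n-1)^{1/2}\leq C(x_0+\Delta)$.

Let $s=\sigma^-_x$, let $p_\ell=\psi(r_\ell(s))$ for $\ell\in A_s$, and let $T=T_s=\sum_\ell p_\ell$. Condition on the delays and on the measurements up to step $s$. Let $S_{\ell,n}$ be the sum of the next $n$ LLRs of sensor $\ell$. Then $r_\ell(s+n)\geq r_\ell(s)e^{S_{\ell,n}}$. The function $u\mapsto\log(1+re^u)$ is convex, with slope $\psi(r)$ at zero, so
\[
\Phi_{s+n}(e^{-x})\geq\Phi_s(1)+\sum_{\ell\in A_s}p_\ell(S_{\ell,n}-x).
\]
Therefore $\sigma^+_x\leq s+n$ whenever $\sum_\ell p_\ell S_{\ell,n}+\eta n\geq xT+K$, where
\[
K=x(2+m_s)+h\,\ind(s\leq t_1)+y.
\]
By Jensen's inequality, $\E_1e^{-p_\ell S_{\ell,n}/2}\leq\kappa^{np_\ell}$. The conditional probability that $\sigma^+_x>s+n$ is thus at most $\exp\{(xT+K)/2-cn(T+\eta)\}$. It follows that the conditional $L^2$ norm of $\sigma^+_x-s$ is at most
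\begin{equation}\label{eq:cond}
C\Big(x+\frac K{T+\eta}\Big).
\end{equation}

By Lemma 1(b), $\vartheta=(m_s-C_3T)^+$ is light for a suitable $C_3$. By \eqref{eq:early}, $y\leq2h\,\ind(s\leq t_1)+16m_s$. Hence
\begin{equation}\label{eq:K}
K\leq Cx(1+\vartheta+T)+3h\,\ind(s\leq t_1).
\end{equation}
The event $\mathcal E=\{x(1+\vartheta)\leq b/4\}$ is determined at step $s$. Off $\mathcal E$, \eqref{eq:crude} gives $\sigma^+_x\leq5x(1+\vartheta)\Xi$, which has $L^2$ norm at most $Cx$. On $\mathcal E$, the definition of $s$ and $h\leq b/4$ give
\begin{equation}\label{eq:half}
b/2\leq\Phi_s(1)+\eta s+C_3xT.
\end{equation}
We derive two bounds on $1/(T+\eta)$ from \eqref{eq:half}.

First, either $T>1/2$ or $\Phi_s(1)=-\sum_\ell\log(1-p_\ell)\leq2T$. In both cases, since $x\leq b/4$ and $s\leq\sigma$,
\[
\frac1{T+\eta}\leq C\Big(1+\frac sb\Big)\leq\Xi.
\]
Second, $\log(1+r)\leq(1+\log(1+r))\psi(r)$, so $\Phi_s(1)\leq(1+U)T$ when $s\leq t_1$. By \eqref{eq:U},
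\[
\frac{h\,\ind(s\leq t_1)}{T+\eta}\leq\frac{2h(1+U+t_1+C_3x)}b\leq C(\Delta+x)+\Xi.
\]
With \eqref{eq:K}, these bounds show that on $\mathcal E$ the quantity \eqref{eq:cond} is at most $C\Delta+x(1+\vartheta)\Xi$. This proves \eqref{eq:L2}.
\end{proof}

\subsection{Proof of Corollary 1}\label{app:geo}

\begin{proof}
By Theorem 1, it suffices to find a latent variable for which $\Theta$ is bounded by an absolute constant.

Append one more geometric gap to the $L-1$ actual gaps, and let $J$ be one plus the sum of all $L$ gaps. Then $\E J=\bar J$. Given $J$, all gap vectors with this sum are equally likely. The delays of the $L-1$ later sensors therefore form a uniformly random multiset in $\{1,\dots,J\}$.

The same law arises from $L-1$ independent draws from a probability vector $(x_1,\dots,x_J)$ that is uniform on the simplex. This is the classical representation of Bose-Einstein statistics: by the Dirichlet integral, each count vector has probability $(L-1)!(J-1)!/(L+J-2)!$. Since $\Pi$ is uniform, the law of the change times depends on the profile only through its multiset. We may thus take $\xi=(J,x_1,\dots,x_J)$, for which
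\[
v_j=\ind(j=1)/L+(1-1/L)x_j,\qquad\text{with }x_j=0\text{ for }j>J.
\]

Write $x_j=e_j/E_J$, where the $e_j$ are independent standard exponentials and $E_t=e_1+\dots+e_t$. Given $J$, the vector $x$ is independent of $E_J$. Define
\[
R_1=\sup_{t\geq1}\frac{\sum_{j\leq t}e_j^2}{E_t},\qquad R_2=\sup_{t\geq1}\frac t{E_t}.
\]
The sequences $t^{-1}\sum_{j\leq t}e_j^2$ and $t/E_t$, $t\geq3$, are square-integrable reversed submartingales. By Doob's inequality their suprema are square-integrable, so the product of the suprema is integrable. For $t\leq2$, the ratios in $R_1$ and $R_2$ are at most $E_2$ and $2/e_1$. Hence $\E R_1$ and $\E\log(1+R_2)$ are finite absolute constants.

For $j\leq J$ we have $\omega_j\geq\bar J/(\bar J+J)^2$. The map $(v,w)\mapsto v^2/w$ is subadditive, so
\[
\Theta_1\leq1+\frac{(\bar J+J)^2}{\bar J}\max_{t\leq J}\frac{\sum_{j\leq t}x_j^2}{\sum_{j\leq t}x_j}.
\]
The maximum multiplied by $E_J$ is at most $R_1$. By independence, the conditional mean of the maximum given $J$ is at most $\E R_1/J$. Next, $J-1$ is negative binomial. For $\lambda<1$, the identity
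\[
\frac1{n+1}\binom{n+L-1}{n}=\frac1{L-1}\binom{n+L-1}{n+1}
\]
gives $\E[1/J]\leq\lambda/((L-1)(1-\lambda))$. Thus $\E[\bar J/J]\leq3$, which is also true for $\lambda=1$. It follows that $\E\Theta_1\leq1+6\,\E R_1$.

Finally, $\sum_{j\leq t}\omega_j=t/(\bar J+t)$, so $\Theta_2\leq1+R_2E_J/\bar J$. Since $\E E_J=\bar J$, we get $\E\log\Theta_2\leq\log2+\E\log(1+R_2)$.
\end{proof}

\subsection{Proof of Corollary 2}\label{app:subset}

\begin{proof}
(a) Mix the supermartingales of Proposition 1 with the coefficients $(j+2)^{-2}$, whose sum is less than one. This gives $\E_\infty\nu_*\geq e^b$. If $2^j\leq N<2^{j+1}$, the weights of $\nu_j$ have $\Theta\leq2$. Moreover $\bar n=N$, so $2\log(j+2)\leq2\min\{h,N\}=y$. The upper bound in Sec.~\ref{sec:upper} was proved with such a raised threshold. Combining it with the lower bound of Theorem 2 proves (a).

In (b) and (c), we apply Theorem 2 with $w_1=p\triangleq N/L$. Then $\Phi_t\triangleq\Phi_t(1)=\sum_{\ell\leq N}\log(1+pe^{S_{\ell,t}})$, where the $S_{\ell,t}$ are independent post-change LLR walks. It remains to evaluate $\E\sigma$.

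(b) Write
\begin{equation}\label{eq:lin}
\Phi_t=\sum_\ell S_{\ell,t}+N\log p+\sum_\ell\log(1+e^{-S_{\ell,t}}/p).
\end{equation}
For a random walk with steps $X$ of positive mean, the mean overshoot of any nonnegative level is at most $\E X^2/\E X$ \cite{Lorden70}. Dropping the last sum in \eqref{eq:lin} and using Wald's identity gives $\E\sigma\leq(b/N-\log p)/D+C$.

Wald's identity and $\Phi_\sigma\geq b$ give the matching lower bound, provided that $\E\log(1+e^{-S_{1,\sigma}}/p)\leq C$. Since $\log(1+u)\leq\sqrt u$, the event $\{\sigma>t_1\}$ contributes at most $\sqrt L\sum_{t>t_1}\kappa^t\leq C$ to this mean. The event $\{\sigma\leq t_1\}$ implies $U\geq C_2\log L$, so by \eqref{eq:U} it has probability at most $C/L$ if $C_2$ is large. The logarithm is at most $\log(2L)+\sup_{t\geq0}(-S_{1,t})$, which has $L^2$ norm at most $C\log L$. This event therefore contributes at most $C\log L/\sqrt L\leq C$.

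(c) Here $S_{1,t}$ is Gaussian with mean $Dt$ and variance $2Dt$. Put $s=Dt/\log L$. Constants in this part may also depend on $\beta$ and $\zeta$.

Suppose that $s$ lies in a compact subset of $(0,\beta/3)$. Both $\log(1+u)$ and its square are at most $u$. Also, $\E[pe^{S_{1,t}};pe^{S_{1,t}}\leq1]\sim pe^{2Dt}$, because exponential tilting moves the mean to $3Dt$. Hence $\E\Phi_t\asymp L^{1-2\beta+2s}$ and $\operatorname{Var}\Phi_t=O(\E\Phi_t)$.

Suppose instead that $s$ lies in a compact subset of $(\beta/3,\beta)$. Put $Q(s)=(\beta-s)^2/(4s)$ and $\theta=(\beta-s)/(2s)\in(0,1)$. The density of $S_{1,t}$ at $\beta\log L+u$ is
\[
(4\pi s\log L)^{-1/2}L^{-Q(s)}\exp\{-\theta u-u^2/(4s\log L)\}.
\]
Both $\log(1+e^u)$ and its square are integrable against $e^{-\theta u}$. Hence $\E\Phi_t\asymp L^{1-\beta-Q(s)}/\sqrt{\log L}$, and again $\operatorname{Var}\Phi_t=O(\E\Phi_t)$.

Let $t^\circ$ be the delay claimed in (c), without its $O(1)$ term. The two cases of the claim correspond to the two ranges of $s$ above. We have $Q(s_0)=1-\beta-\zeta$ and $Q'(s_0)=-(\beta^2-s_0^2)/(4s_0^2)$. In both cases it follows that, for some $c>0$,
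\[
\E\Phi_t\asymp b\,e^{c(t-t^\circ)}\qquad\text{uniformly for }|t-t^\circ|\leq\sqrt{\log L}.
\]
We can therefore choose integers $t^\pm=t^\circ+O(1)$ with $\E\Phi_{t^-}\leq b/2$ and $\E\Phi_{t^+}\geq2b$. At both times the variance is $O(b)$. Chebyshev's inequality gives $\Prb(\sigma>t^+)=O(1/b)$. Doob's inequality for the submartingale $((\Phi_t-b/2)^+)^2$ gives $\Prb(\sigma\leq t^-)=O(1/b)$. Since $b\leq N$ for large $L$, \eqref{eq:lin} and \eqref{eq:chernoff} give $\|\sigma\|_2=O(\log L)$. Hence $\E\sigma=t^\circ+O(1)$.
\end{proof}

\end{document}
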